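# HARD-MASK SHAPLEY EXPLANATIONS OF DARCY FLOW DEPEND ON THE MESH IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grid-agnostic explainers rest on the idea that the Shapley values and interactions of a PDE operator approach densities that do not depend on the grid. The theory behind them uses finitely many smooth masks, while the algorithms mask every cell separately. In this work, we determine the continuum limit of these hard-mask games for the exact solution operator of Darcy flow on a cube, with permeabilities bounded away from zero and infinity. Every sequence of meshes with vanishing cell diameter has a subsequence along which the faithful Shapley interactions of all orders converge to a diagonal formula for a homogenized equation. In two or more dimensions, this limit depends on the mesh. Unless the game is identically zero, the limiting Shapley values and pair interactions change when cubes are replaced by suitable boxes of aspect ratio arbitrarily close to one. For the compliance readout, we give high-contrast examples in which elongated cells move the share of a region from almost nothing to almost everything. For the same readout, under an explicit nondegeneracy condition, the pair interactions on a uniform grid of $n$ cells have total mass $\Theta(\log n)$, have no integrable limit density, and cannot be approximated with rank $o(n)$.

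## 1 INTRODUCTION

Neural operators accept the same input on many meshes, and one would like their explanations to do so too. OperatorSHAP (Stiller et al., 2026) therefore learns an attribution density over the physical domain. OperatorSHAP-IQ (Anonymous, 2026) adds a density for pairs of points, obtained as a limit of the Faithful Shapley Interaction Index (FSII).

The limit theorem behind these densities fixes finitely many smooth masks and then refines the players. The algorithms use a different game, in which each cell is set either to the input or to the baseline. Anonymous (2026, Section B.10) note that their theorem does not cover this family of games. This leaves open whether the operator that a network is trained to imitate has a grid-independent explanation at all.

We answer this question for Darcy flow, a standard benchmark for neural operators (Li et al., 2021). Its solution depends analytically on the permeability, so smoothness is no obstacle. However, a random coalition of cells is a random composite material, and the geometry of its cells affects the pressure however small they are.

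Our contributions are the following:

(i) We show that the hard-mask Darcy game has subsequential continuum limits at all interaction orders, for arbitrary meshes with vanishing cell diameter, and we identify them by homogenization. On block grids the whole sequence converges (Theorem 4).

(ii) We show that the limit is independent of the mesh only in dimension one or for the zero game. In all other cases, arbitrarily small changes of the cell shape alter both first- and second-order attributions (Theorem 5). At high contrast and with elongated cells, the mesh can decide almost the whole attribution (Theorem 7).

(iii) For the compliance readout on uniform grids, under a nondegeneracy condition, we show that the pair mass grows like $\log n$ and that no integrable density or pair head of rank $o(n)$ represents the interactions (Theorem 9).

## 2 RELATED WORK

**Shapley values on a continuum.** Smooth functions of finitely many non-atomic measures have an asymptotic value, given by the diagonal formula (Aumann & Shapley, 1974). The classical games without an asymptotic value are non-differentiable, such as markets with an asymmetric core (Hart, 1977; Neyman, 2002). Stiller et al. (2026) apply the diagonal formula to operators with smooth masks and recover integrated gradients (Sundararajan et al., 2017). The closest work to ours is Anonymous (2026), who write the FSII (Tsai et al., 2023) as a signed mixture of discrete derivatives and derive interaction densities for smooth masks. We use their mixture representation. Our results concern the hard-mask game and do not contradict their theorem.

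**Random composites.** Random elliptic equations homogenize (Kozlov, 1979; Papanicolaou & Varadhan, 1981), and the effective coefficient depends on the shape of the cells (Miller, 1969). This alone does not make Shapley values depend on the mesh. For constant phases, all spatially constant isotropic effective coefficients give the same Shapley value. In general, the effect of the cell shape cancels to second order in the contrast (Remark 8). We identify effective coefficients through subadditive energies, following Dal Maso & Modica (1986) and Armstrong et al. (2019).

**Dependence on the Bernoulli parameter.** Duerinckx & Gloria (2016) prove that the homogenized coefficient of a stationary medium is analytic in a Bernoulli parameter. We need a version with one parameter per cell on an arbitrary mesh. We derive it from the augmented-space representation of Mookerjee (1973), and use it only as a tool.

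## 3 BACKGROUND

We first recall interactions on a mesh, and then introduce the Darcy game and the objects that describe its limit.

### 3.1 Attributions and interactions on a mesh

A *mesh* $\pi=\{B_1,\dots,B_n\}$ is a partition of $\Omega=(0,1)^d$ into measurable cells of positive volume, and $|\pi|$ is the largest cell diameter. A game $v$ on the measurable subsets of $\Omega$ restricts to a finite game $v_\pi$ on the cells. For a set $T$ of $k$ cells and a continuous weight $w$ on $[0,1]$, the *mixture index* is

$$I_k^w(v_\pi;T):=\int_0^1\mathbb E\big[(\Delta_Tv_\pi)(S_t)\big]\,w(t)\,dt,\qquad(\Delta_Tv_\pi)(S):=\sum_{L\subseteq T}(-1)^{|T|-|L|}v_\pi(S\cup L).$$

Here $S_t$ contains each cell outside $T$ independently with probability $t$. The weight $w=1$ gives the Shapley value and the Shapley interaction index. The FSII of maximum order $\ell$ corresponds to polynomial weights $w_k^{(\ell)}$, with $w_1^{(2)}=4-6t$ and $w_2^{(2)}=6t(1-t)$ (Anonymous, 2026, Thm. 5).

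Write $\bar\eta(i)$ for the average of $\eta\in L^\infty(\Omega)$ over $B_i$. We aggregate the index by

$$\mathcal I_k^w[\pi](\eta_1,\dots,\eta_k):=\sum_{i_1,\dots,i_k\text{ distinct}}I_k^w\big(v_\pi;\{i_1,\dots,i_k\}\big)\prod_{l=1}^k\bar\eta_l(i_l).\tag{1}$$

A region $S$ as an argument stands for its indicator $1_S$. For disjoint unions of cells, (1) is the total interaction between the regions.

### 3.2 The Darcy game

Fix $0<\lambda_-<\lambda_+$ and a source $f\in L^\infty(\Omega)$. Let $\mathcal M$ be the set of measurable symmetric matrix fields with eigenvalues in $[\lambda_-,\lambda_+]$. We identify scalars with multiples of the identity $I$. For $a\in\mathcal M$, the pressure $u[a]\in H_0^1(\Omega)$ solves $-\nabla\cdot(a\nabla u)=f$. There is $q>2$ such that these solutions are bounded in $X:=W_0^{1,q}(\Omega)$ (Meyers, 1963; see Section A.1).

**Definition 1** (Darcy game). Let the baseline $a_0$ and the input $a_1$ be measurable functions $\Omega\to[\lambda_-,\lambda_+]$. The *Darcy game* is

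$$v(S):=u[a_S]-u[a_0]\in X,\qquad a_S:=a_0+1_S\,(a_1-a_0).$$

It is *trivial* if $v\equiv0$.

Masking the log-permeability gives the same game. A *readout* is an element of $X^*$. In $d=2$, this includes evaluation at a query point. The *compliance readout* is $\langle f,u\rangle=\int_\Omega fu$, and we write $J(a):=\langle f,u[a]\rangle$. For $f=1$, it is the mean pressure.

For $Y\in L^2(\Omega;\mathbb C^d)$, let $\Gamma_aY:=\nabla y$, where $y\in H_0^1$ solves $\nabla\cdot(a\nabla y)=\nabla\cdot Y$. With $U=\nabla u[a]$, differentiating the equation in symmetric directions $c,c'$ gives

$$DJ(a)[c]=-\int_\Omega U\cdot cU,\qquad D^2J(a)[c,c']=2\int_\Omega cU\cdot\Gamma_a(c'U).\tag{2}$$

The dot product is bilinear throughout.

### 3.3 Block grids and mixing laws

All boxes are axis-parallel. A *step function* is constant on each box of a finite partition of $\Omega$ into boxes.

**Definition 2** (Block grids). A *profile* is a step function $r:\Omega\to(0,\infty)^d$, and its boxes are called *blocks*. The $N$-th *block grid* cuts a block with side lengths $\ell_j$ into $\lceil N\ell_j/r_j\rceil$ equal parts in direction $j$. The *uniform grid* has one block and $r=(1,\dots,1)$.

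Tile space by boxes with side lengths $r_1,\dots,r_d$. Give each box independently the permeability $\beta$ with probability $t$, and $\alpha$ otherwise. We denote the homogenized matrix of this medium by $\mathsf A(\alpha,\beta,t,r)$. For cubes it is a scalar $\mathsf h(\alpha,\beta,t)$, by symmetry. We put

$$A_r(x,t):=\mathsf A\big(a_0(x),a_1(x),t,r(x)\big),\qquad h(x,t):=\mathsf h\big(a_0(x),a_1(x),t\big).$$

**Definition 3** (Mixing law). A *mixing law* is a family $A(\cdot,t)\in\mathcal M$, $t\in[0,1]$, from $a_0$ to $a_1$, such that $t\mapsto A(x,t)$ has a bounded holomorphic extension to a neighbourhood of $[0,1]$. The neighbourhood and the bound do not depend on $x$. For a function $p$ on $\Omega$, we set $V_A(p):=u[A(\cdot,p(\cdot))]$ and

$$\mathcal I_k^w[A](\eta_1,\dots,\eta_k):=\int_0^1D^kV_A(t)[\eta_1,\dots,\eta_k]\,w(t)\,dt.\tag{3}$$

Primes on a mixing law denote derivatives in $t$.

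## 4 THE CONTINUUM LIMIT OF THE DARCY GAME

We first identify the limits of (1). We then show that they depend on the mesh, and finally study the pair interactions on the uniform grid.

### 4.1 A homogenized diagonal formula

**Theorem 4** (Continuum limit). *Let $(\pi_N)$ be meshes with $|\pi_N|\to0$.*

*(i) There are a subsequence and a mixing law $A$, both independent of $f$, such that for all $k\ge1$, all $w$ and all $\eta_1,\dots,\eta_k\in L^\infty(\Omega)$,*

$$\mathcal I_k^w[\pi_N](\eta_1,\dots,\eta_k)\rightharpoonup\mathcal I_k^w[A](\eta_1,\dots,\eta_k)\quad\text{weakly in }X.$$

*(ii) For the block grids of a profile $r$, the whole sequence converges and $A=A_r$.*

*(iii) If $d=1$, the whole sequence converges and $A=((1-t)/a_0+t/a_1)^{-1}$.*

*Proof sketch (full proof in Section A.3).* The aggregated index is an integral of derivatives of the multilinear extension of $v_\pi$. Concentration and homogenization give convergence of these extensions for real probabilities. They are also holomorphic and bounded on a complex domain that does not depend on the mesh, so all derivatives converge. □

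For the compliance readout, let $U_t:=\nabla u[A(\cdot,t)]$. By (2), the first two orders are

$$\big\langle f,\mathcal I_1^w[A](\eta)\big\rangle=-\int_0^1\!\!\int_\Omega\eta\,U_t\cdot A'U_t\,dx\,w\,dt,\tag{4}$$

$$\big\langle f,\mathcal I_2^w[A](\zeta,\eta)\big\rangle=\int_0^1\!\!\int_\Omega\Big(2\zeta A'U_t\cdot\Gamma_{A(\cdot,t)}(\eta A'U_t)-\zeta\eta\,U_t\cdot A''U_t\Big)dx\,w\,dt.\tag{5}$$

### 4.2 The limit depends on the mesh

The next theorem is our main result. It holds for every nontrivial Darcy game, with no assumption on the smoothness of the input or the size of the contrast.

**Theorem 5** (Mesh dependence). *Let $d\ge2$ and let the Darcy game be nontrivial. Let $k\in\{1,2\}$, $w(1/2)\ne0$ and $\varepsilon>0$. Then there are a profile $r$ with values in $(1,1+\varepsilon)^d$ and disjoint dyadic cubes $S_1,\dots,S_k$ such that*

$$\big\langle f,\mathcal I_k^w[A_r](S_1,\dots,S_k)\big\rangle\ne\big\langle f,\mathcal I_k^w[h](S_1,\dots,S_k)\big\rangle.$$

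*For $k=2$, the profile can be taken constant.*

*Proof sketch (full proof in Section A.4).* The limits are analytic in the cell shape. If they agreed for nearly cubic cells, they would agree for infinitely thin cells, whose mixing law is explicit. Testing with plane waves of frequency $\xi$ gives an identity at almost every point. We continue it to complex $\xi$, where it has a singularity coming from $t=1/2$. The singularity is absent only if the pressure gradient vanishes wherever $a_0\ne a_1$, and then the game is trivial. □

The condition on $w$ covers the Shapley value, the pairwise Shapley interaction index, and both heads of the order-two FSII. The two limits differ as elements of $X$, so they differ under every readout outside a closed hyperplane. In $d=2$, they differ at a nonempty open set of query points.

**Corollary 6** (No asymptotic value). *Let $d\ge2$ and let the Darcy game be nontrivial. There is a refining sequence of meshes with $|\pi_N|\to0$ along which the total Shapley value of a fixed cube, under the compliance readout, does not converge. The cube is a union of cells of every $\pi_N$.*

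Theorem 5 does not quantify the difference. With elongated cells it can be almost the whole attribution. Call $\langle f,\mathcal I_1^1[A](R)\rangle/\langle f,v(\Omega)\rangle$ the *share* of a region $R$ under $A$.

**Theorem 7** (High contrast). *Let $d\ge2$, $f\ne0$, $a_0=1$ and $\varepsilon>0$. There are a constant input $a_1=\beta>1$, a finite union of boxes $R$ with $|R|\le\varepsilon$, and a profile $r$, such that the share of $R$ is at most $\varepsilon$ under $h$ and at least $1-\varepsilon$ under $A_r$.*

*Proof sketch (full proof in Section A.5).* Let $R$ be a thin network connected to the boundary, so that high permeability on $R$ alone removes almost all of the compliance. We mesh $R$ with thin plates and its complement with cubes. In a random order of arrival, $R$ then conducts well before the complement has any noticeable effect. □

**Remark 8** (Weak contrast). Let $y=\log(a_1/a_0)$. On every mesh, the Shapley value of a union of cells differs from its integrated-gradients attribution along $t\mapsto a_0e^{ty}$ by at most $C\|y\|_\infty^3$ in $X$. Here $C$ depends only on $d$, $\lambda_\pm$ and $f$ (Section A.5).

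### 4.3 Pair interactions have no integrable density

One could avoid Theorem 5 by always using uniform grids. Even there, a pair density fails to describe the interactions.

On the uniform grid with $n=N^d$ cells, let $\Phi_{ij}:=\langle f,I_2^w(v_\pi;\{i,j\})\rangle$ for $i\ne j$, and $\Phi_{ii}:=0$. We measure errors on pairs of disjoint regions,

$$\|E\|_\square:=\max_{S\cap T=\emptyset}\Big|\sum_{i\in S,\,j\in T}E_{ij}\Big|.$$

With $U_t=\nabla u[h(\cdot,t)]$, define

$$G(x):=\int_0^1\frac{h'(x,t)^2}{h(x,t)}\,U_t(x)\otimes U_t(x)\,w(t)\,dt.\tag{6}$$

We call the game *nondegenerate* if there is a set of positive measure on which $G(x)$ is not a multiple of $I$.

**Theorem 9** (Singular pair interactions). *Let $d\ge2$ and $w>0$ on $(0,1)$, and let the game be nondegenerate. There are $c,C>0$, depending on the game and on $w$, such that:*

*(i) For all large $n$, $\;c\log n\le\sum_{i,j}|\Phi_{ij}|\le C\log n$.*

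*(ii) For all large $n$, every real $n\times n$ matrix $\hat\Phi$ satisfies $\|\Phi-\hat\Phi\|_\square\ge c-C\sqrt{\operatorname{rank}(\hat\Phi)/n}$.*

*(iii) No $\iota\in L^1(\Omega^2)$ satisfies $\langle f,\mathcal I_2^w[h](S,T)\rangle=\int_{S\times T}\iota$ for all disjoint cubes $S,T$.*

*The game is nondegenerate if $f\ne0$ and one of the following holds:*

*(a) $a_1/a_0$ is a constant different from one.*

*(b) $f\ge0$, $a_0$ is constant, and $a_1$ is Hölder continuous on $\overline\Omega$ and differs from $a_0$ somewhere on $\partial\Omega$.*

*Proof sketch (full proof in Section A.6).* We let the inclusion probability oscillate at a scale between the cell size and the domain size. The medium then homogenizes to a laminate, and nondegeneracy makes the response depend on its direction. Each of the roughly $\log n$ dyadic distances must therefore carry a fixed amount of pair mass. A Hilbert–Schmidt bound for $\Gamma_a$ gives the matching upper bound. Grothendieck's theorem shows that a matrix of low rank cannot reproduce the mass at distances of a few cells. □

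## 5 CONSEQUENCES FOR AMORTIZED EXPLAINERS

The Darcy benchmark of Anonymous (2026) has $d=2$, $f=1$ and $a_0=1$. Consider the exact operator in this setting, with a Hölder continuous log-permeability that is not identically zero on the boundary. Condition (b) of Theorem 9 then holds. We read out the mean pressure.

**Transfer between grids.** An attribution density that depends only on the input cannot equal both limits in Theorem 5. An explainer that is consistent on all block grids needs information about the cell shapes, even at infinite resolution.

**Rank of the pair head.** The pair coefficients of OperatorSHAP-IQ are the off-diagonal entries of a matrix of rank at most 24. The efficiency projection adds at most one to this rank. By Theorem 9(ii), their error stays bounded away from zero as the grid refines, however the explainer is trained. A small error requires rank proportional to $n$.

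**Attribution mass.** The first-order mass is bounded uniformly in the mesh, by Lemma 11 with $\eta$ equal to the sign of each coefficient. The pair mass diverges. The second-order fraction of the attribution mass thus tends to 100%, however weak the contrast. This fraction measures the resolution as well as the nonlinearity.

## 6 CONCLUSION AND DISCUSSION

We identified the continuum limits of hard-mask Shapley interactions for Darcy flow. They satisfy a diagonal formula along a path of effective permeabilities. In two or more dimensions, the mesh selects this path, and for every nontrivial game the choice changes the explanation.

**Limitations.** Our theorems concern the exact solution operator. A trained network or a fixed numerical scheme defines a different game. The results are asymptotic and give no rates, so they are compatible with good scores on coarse grids. Theorem 5 covers orders one and two. Theorem 9 covers the compliance readout on uniform grids and needs nondegeneracy.

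For **future work**, we see two directions. First, one could characterize the mixing laws that meshes can produce. Second, an explainer could learn the coefficient fields in (5) and apply $\Gamma_a$ explicitly, in place of a low-rank pair head.

## A PROOFS

Constants never depend on the mesh. We use Vitali's theorem in the following form: uniformly bounded holomorphic functions on a connected domain that converge on a set of uniqueness converge locally uniformly, together with all derivatives.

### A.1 Uniform holomorphic bounds

Let $\Gamma$ be the orthogonal projection of $L^2(\Omega;\mathbb C^d)$ onto $\nabla H_0^1$. After odd reflection of the potentials across the faces of $\Omega$, its entries are double Riesz transforms on a torus, so it is bounded on $L^4$. By the Marcinkiewicz–Zygmund theorem, $\Gamma\otimes\mathrm{Id}$ is bounded on $L^4(\Omega;\mathbb C^d\otimes\mathcal H)$, uniformly over finite-dimensional Hilbert spaces $\mathcal H$. By interpolation, its norm on $L^q$ is at most $C_q$, where $C_q\to C_2=1$ as $q\downarrow2$.

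Fix $q>2$ and $\tau>0$ with $(1-\lambda_-/\lambda_+)e^{2\tau}C_q<1$. Write $f=-\nabla\cdot F$ with $\|F\|_\infty\le\|f\|_\infty$. With $b:=I-a/\lambda_+$, the equation reads $\nabla u=\Gamma b\nabla u+\Gamma F/\lambda_+$, so

$$\nabla u[a]=\lambda_+^{-1}\sum_{m\ge0}(\Gamma b)^m\Gamma F\quad\text{in }L^q.\tag{7}$$

Thus $a\mapsto u[a]\in X$ is bounded and holomorphic on a complex $L^\infty$-neighbourhood of $\mathcal M$ of fixed radius. Put $\sigma:=1/2-1/q$. Hölder's inequality and the energy estimate give, for $a,\tilde a\in\mathcal M$ and measurable $B$,

$$\|\nabla u[a]\|_{L^2(B)}\le C|B|^\sigma,\qquad\|\nabla u[a]-\nabla u[\tilde a]\|_2\le C\|a-\tilde a\|_1^\sigma.\tag{8}$$

For $p\in\mathbb C^n$ and a function $Y$ on $\{0,1\}^n$, put $\mathbb E_pY:=\sum_\omega Y(\omega)\prod_ip_i^{\omega_i}(1-p_i)^{1-\omega_i}$. The set $\mathcal D_\tau:=\{\sin^2\theta:|\operatorname{Im}\theta|<\tau\}$ is the interior of an ellipse with foci $0$ and $1$.

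**Lemma 10** (Complex probabilities). *Let $b_0,b_1$ be complex matrix fields of operator norm at most $\kappa$, and let $b_\omega:=b_{\omega_i}$ on $B_i$. For every mesh, every $\tau>0$, $p\in\mathcal D_\tau^n$ and $m\ge1$,*

$$\big\|\mathbb E_p\big[b_\omega(\Gamma b_\omega)^{m-1}\big]\big\|_{L^q\to L^q}\le(\kappa e^{2\tau})^mC_q^{m-1}.$$

*With $q=2$, the same holds on any box.*

*Proof.* Let $\mathcal H=(\mathbb C^2)^{\otimes n}$, with basis $(e_\omega)$. Write $p_i=\sin^2\theta_i$ with $|\operatorname{Im}\theta_i|<\tau$. Let $\mathsf R_i$ be the rotation by the complex angle $\theta_i$ in the $i$-th factor, and let $\mathsf R=\prod_i\mathsf R_i$. Then $\mathsf R^{-1}=\mathsf R^\top$, and the squared coordinates of $\mathsf Re_0$ are the weights of $\mathbb E_p$. Hence every diagonal operator $\mathbf Y=\bigoplus_\omega Y(\omega)$ satisfies

$$\mathbb E_pY=e_0^\top\mathsf R^{-1}\mathbf Y\mathsf R\,e_0.$$

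Apply this to $\mathbf Y=\mathbf b((\Gamma\otimes\mathrm{Id})\mathbf b)^{m-1}$ with $\mathbf b=\bigoplus_\omega b_\omega$. The matrix $\mathsf R$ commutes with $\Gamma\otimes\mathrm{Id}$, so conjugation only affects the factors $\mathbf b$.

For $x\in B_i$, the matrix $\mathbf b(x)$ acts only on $\mathbb C^d$ and the $i$-th factor of $\mathcal H$. Therefore $\mathsf R^{-1}\mathbf b(x)\mathsf R=\mathsf R_i^{-1}\mathbf b(x)\mathsf R_i$. This has norm at most $\kappa e^{2\tau}$, because $\mathsf R_i$ is normal with eigenvalues $e^{\pm\mathrm i\theta_i}$. Multiplying the norms proves the claim. □

For $p\in L^\infty(\Omega)$, let $V_\pi(p):=\mathbb E_{\bar p}\,u[a_\omega]$, where $\bar p$ is the vector of cell averages and $a_\omega=a_{\omega_i}$ on $B_i$. Up to a constant, this is the multilinear extension of $v_\pi$ (Owen, 1972). Its partial derivatives are expected discrete derivatives for distinct cells, and vanish for repeated cells. So

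$$\mathcal I_k^w[\pi](\eta_1,\dots,\eta_k)=\int_0^1D^kV_\pi(t)[\eta_1,\dots,\eta_k]\,w(t)\,dt.$$

Call a family of $X$-valued maps *uniform* if they are holomorphic and bounded on complex $L^\infty$-balls around all constants $t\in[0,1]$, with a common radius and bound. By (7) and Lemma 10, the maps $V_\pi$ form a uniform family. By (7) and Cauchy's estimate, so do the maps $V_A$ for mixing laws with a common neighbourhood and bound.

**Lemma 11** (Convergence of derivatives). *Let $(V_N)$ be uniform. Then $\|D^kV_N(t)[\eta_1,\dots,\eta_k]\|_X\le C(k)\prod_l\|\eta_l\|_\infty$.*

*Let $g\in X^*$, and let $\eta_l^N$ be real and uniformly bounded. Suppose that $g(V_N(t+\sum_ls_l\eta_l^N))\to\Theta_t(s)$ for each $t\in(0,1)$ and all small real $s$. Then*

$$\int_0^1g\big(D^kV_N(t)[\eta_1^N,\dots,\eta_k^N]\big)\,w\,dt\longrightarrow\int_0^1\partial_{s_1}\cdots\partial_{s_k}\Theta_t(0)\,w\,dt.$$

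*Proof.* The bound is Cauchy's estimate. Vitali's theorem gives convergence of the integrands, and dominated convergence applies. □

### A.2 Tools from homogenization

Fields $a^N\in\mathcal M$ *H-converge* to $a$ if the solutions converge weakly in $H_0^1$ for every source. Convergence of coefficients is always meant in this sense. For a box $Q$, define symmetric matrices $\mu$ and $\nu$ by

$$e\cdot\mu(Q,a)e:=\min_{\varphi\in H_0^1(Q)}\frac1{|Q|}\int_Q(e+\nabla\varphi)\cdot a(e+\nabla\varphi),$$

$$e\cdot\nu(Q,a)e:=\max_{\varphi\in H^1(Q)}\frac1{|Q|}\int_Q\big(2e\cdot\nabla\varphi-\nabla\varphi\cdot a\nabla\varphi\big).$$

We use the following standard facts (Allaire, 2002, Ch. 1; Jikov et al., 1994).

- **(H1)** $\mathcal M$ is sequentially compact.
- **(H2)** Limits are unique, and convergence on $\Omega$ implies convergence on every open subset.
- **(H3)** $\mu(Q,\cdot)$ and $\nu(Q,\cdot)$ are continuous.
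- **(H4)** Suppose that $a^N$ depends only on $\xi\cdot x$ and is diagonal in a fixed orthonormal basis containing $\xi/|\xi|$. If the reciprocal of the entry in direction $\xi$ and the other diagonal entries converge weakly-$*$, then $a^N$ converges to the diagonal field determined by these limits.
- **(H5)** The random medium of Section 3.3, shrunk by a factor tending to zero, converges almost surely to the constant $\mathsf A(\alpha,\beta,t,r)$.

Choose sources $f_l$ with $\|f_l\|_\infty\le1$ and dense span in $H^{-1}$, and let $u_l[a]$ be their solutions. H-convergence is metrized by

$$\operatorname{dist}(a,\tilde a):=\sum_{j,l}2^{-j-l}\big|\langle f_j,u_l[a]-u_l[\tilde a]\rangle\big|\le C\|a-\tilde a\|_1^\sigma,\tag{9}$$

where the inequality follows from (8).

Both $|Q|\mu$ and $|Q|\nu$ are subadditive under splitting $Q$ into boxes, by gluing and restricting test functions. We have $\mu\le\lambda_+$ and $\nu\le1/\lambda_-$. For constant $a$, $\mu=a$ and $\nu=a^{-1}$. By rescaling, (9) and (H3), they tend to $a(x)$ and $a(x)^{-1}$ as cubes shrink to a Lebesgue point $x$.

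By (H3) and (H5), the expectations of $\mu$ and $\nu$ on a box of $L^d$ cells tend to $\mathsf A$ and $\mathsf A^{-1}$ as $L\to\infty$. In particular, $\mathsf A$ is monotone and 1-homogeneous in $(\alpha,\beta)$. It is therefore Lipschitz on $[\lambda_-,\lambda_+]^2$, uniformly in $t$ and $r$.

Let $\Gamma^Q$ be the projection onto $\nabla H_0^1(Q)$. The optimal field $E=e+\nabla\varphi$ for $\mu$ solves $E=e+\Gamma^QbE$, and $\mu e$ is the mean of $aE$. Hence

$$\mu(Q,a)e=\lambda_+e-\frac{\lambda_+}{|Q|}\int_Q\sum_{m\ge1}b(\Gamma^Qb)^{m-1}e.\tag{10}$$

**Lemma 12** (Bracketing). *Let random fields $a^N$ converge in probability to a deterministic field $B$. Let $Q_0$ be a box and $B_0$ a constant positive definite matrix. Suppose that for every $\gamma>0$ and large $N$, $Q_0$ is tiled up to volume $o(1)$ by boxes of diameter $o(1)$, each with $\mathbb E\mu\le B_0+\gamma I$ and $\mathbb E\nu\le B_0^{-1}+\gamma I$. Then $B=B_0$ on $Q_0$.*

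*Proof.* Subadditivity and (H3) give $\mu(Q,B)\le B_0$ and $\nu(Q,B)\le B_0^{-1}$ for each cube $Q\subseteq Q_0$. At Lebesgue points, this yields $B\le B_0$ and $B^{-1}\le B_0^{-1}$. □

### A.3 Proof of Theorem 4 (continuum limit)

Attach independent uniform variables $Z_i\in[0,1]$ to the cells of $\pi_N$. For $p:\Omega\to[0,1]$, let $a_p^N$ equal $a_1$ on the cells with $Z_i<\bar p(i)$, and $a_0$ elsewhere. Then $V_{\pi_N}(p)=\mathbb E\,u[a_p^N]$. By (9) and Jensen's inequality,

$$\mathbb E\operatorname{dist}(a_p^N,a_{\tilde p}^N)\le C\|p-\tilde p\|_1^\sigma.\tag{11}$$

*Step 1: Limits are deterministic.* Flipping cell $i$ changes $a$ to some $\tilde a$. It changes $\langle f_j,u_l[a]\rangle$ by $\int_{B_i}\nabla u_j[\tilde a]\cdot(a-\tilde a)\nabla u_l[a]$. By (8), the squares of these changes sum to at most

$$C\max_i|B_i|^{2\sigma}\sum_i\|\nabla u_l[a]\|_{L^2(B_i)}^2\le C\max_i|B_i|^{2\sigma}.$$

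By the Efron–Stein inequality, the variances tend to zero, for any choice of cell probabilities. So the expected distance between two independent copies of the random field tends to zero. Fixing a suitable realization of one copy and using (H1), we obtain a subsequence that converges in probability to a deterministic field.

A diagonal argument gives one subsequence with $a_t^N\to A_t$ for all rational $t\in[0,1]$. By (11), this extends to all $t\in[0,1]$.

*Step 2: The limit is a mixing law.* Let $Q$ be a dyadic cube. By (10) and Lemma 10, the polynomials $t\mapsto\mathbb E\mu(Q,a_t^N)$ are bounded on $\mathcal D_\tau$, uniformly in $Q$ and $N$. By (H3) and Vitali's theorem, $t\mapsto\mu(Q,A_t)$ extends holomorphically to $\mathcal D_\tau$ with the same bound.

Now let dyadic cubes shrink to $x$. For almost every $x$, these functions converge at all rational $t\in[0,1]$. They therefore converge on $\mathcal D_\tau$ to a bounded holomorphic function $A(x,\cdot)$. For each $t\in[0,1]$, we have $A(\cdot,t)=A_t$ almost everywhere. The neighbourhood and the bound do not depend on the mesh sequence.

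*Step 3: Varying probabilities.* We claim that, for every measurable $p:\Omega\to[0,1]$,

$$a_p^N\to A(\cdot,p(\cdot))\quad\text{in probability}.\tag{12}$$

First let $p$ be a step function. On a compact subset of an open box where $p=t$, we have $a_p^N=a_t^N$ for large $N$. Passing to almost surely convergent subsequences, (H1) and (H2) give (12). General $p$ follow from (9), (11) and the Lipschitz continuity of $A$ in $t$.

The solutions are bounded in $X$, so (12) gives $V_{\pi_N}(p)\rightharpoonup V_A(p)$ in $X$. Lemma 11 proves (i).

*Step 4: Identification.* For (ii) and (iii), it suffices to identify every subsequential limit $A_t$.

Consider block grids, and suppose first that $a_0,a_1$ are step functions. On a box where $a_0$, $a_1$ and $r$ are constant, use tiles of $L^d$ cells. For fixed $L$, their expected energies are scale invariant and continuous in the cell shape, which converges to $r$. Taking $L$ large, Lemma 12 gives $A_t=A_r(\cdot,t)$. General $a_0,a_1$ follow by $L^1$-approximation, using (9) and the Lipschitz continuity of $\mathsf A$. The argument also allows cells that are cut by the boundary of the box.

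If $d=1$, the integral of $1/a_t^N$ against a bounded function has variance $O(\max_i|B_i|)$. Along a subsequence, $1/a_t^N$ therefore converges weakly-$*$ to $(1-t)/a_0+t/a_1$ almost surely. Now (H4) gives (iii). □

### A.4 Proof of Theorem 5 (mesh dependence)

**Lemma 13** (Dependence on the cell shape). *Fix the blocks and $\eta_1,\dots,\eta_k$. Then $\langle f,\mathcal I_k^w[A_r](\eta_1,\dots,\eta_k)\rangle$ is real-analytic in the finitely many positive numbers that define $r$.*

*Proof.* Let $\mathsf D=\operatorname{diag}(r_1,\dots,r_d)$. Rescaling the cells to unit cubes turns the energy $\mu$ of a box of $L^d$ cells into $\mathsf D\,\mu((0,L)^d,a\mathsf D^{-2})\,\mathsf D$.

Fix a positive vector $r^0$. There are $\lambda>0$ and $\kappa<1$ with $\|I-a\mathsf D^{-2}/\lambda\|\le\kappa$ for all $a\in[\lambda_-,\lambda_+]$ and all complex $r$ near $r^0$. Apply (10) with $\lambda$ in place of $\lambda_+$, and Lemma 10 with a smaller $\tau$. The expected energy is then holomorphic and bounded in $(t,r)$ near $[0,1]\times\{r^0\}$, uniformly in $L$, $\alpha$ and $\beta$. By Vitali's theorem, so is $\mathsf A$.

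By (7), the map $(s,r)\mapsto V_{A_r}(t+\sum_ls_l\eta_l)$ is thus holomorphic and bounded near $s=0$ and any positive profile, uniformly in $t$. Differentiating in $s$ and integrating in $t$ proves the claim. □

Call a mixing law *attainable* if it belongs to the smallest class that contains all $A_r$ and is closed under the following limits: the laws $A^N$ have a common neighbourhood and bound, and $A^N(\cdot,p(\cdot))\to A(\cdot,p(\cdot))$ for all measurable $p:\Omega\to[0,1]$. By Lemma 11, the forms (3) converge under such limits.

Define the arithmetic and harmonic means and the layered laws

$$M:=(1-t)a_0+ta_1,\qquad H:=\Big(\frac{1-t}{a_0}+\frac t{a_1}\Big)^{-1},\qquad\Lambda_j:=MI-(M-H)\,e_j\otimes e_j.$$

For $j\in\{2,\dots,d\}$ and measurable $\theta:\Omega\to[0,1]$, let $A^\theta$ be the diagonal law with

$$A^\theta_{11}=\Big(\frac{1-\theta}H+\frac\theta M\Big)^{-1},\qquad A^\theta_{jj}=(1-\theta)M+\theta H,\tag{13}$$

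and all other diagonal entries equal to $M$. Thus $A^0=\Lambda_1$ and $A^1=\Lambda_j$. These rational functions of $t$ have a common neighbourhood and bound.

**Lemma 14** (Thin cells). *Let $R$ be a finite union of boxes. The law equal to $A^\theta$ on $R$ and to $h$ elsewhere is attainable. The law $\Lambda_1$ is a limit of laws with constant profile.*

*Proof.* Let $r_j=1/m$ and let all other entries of $r$ be one, for some $j\in\{1,\dots,d\}$. A unit cube then consists of $m$ independent layers. By the law of large numbers and (H4), its coefficient converges to $\Lambda_j$ as $m\to\infty$. Its expected energies thus converge to $\Lambda_j$ and $\Lambda_j^{-1}$. By subadditivity, they bound $\mathsf A$ and $\mathsf A^{-1}$ from above. Hence $\mathsf A(\alpha,\beta,t,r)\to\Lambda_j$ for all $\alpha,\beta,t$.

By dominated convergence and (9), this proves the claim for $\Lambda_1$ and for step functions $\theta$ with values in $\{0,1\}$. For a step function with values in $[0,1]$, replace $\theta$ on each of its boxes by the indicator of fine stripes normal to $e_1$, with density $\theta$. If $a_0$, $a_1$ and $p$ are step functions, (H2) and (H4) give the limit (13). General $a_0,a_1,p$, and then general $\theta$, follow from (9). □

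**Lemma 15** (Plane waves). *Let $a\in\mathcal M$, $Y,Z\in L^2(\Omega;\mathbb C^d)$, $\xi\in\mathbb R^d\setminus\{0\}$, and $E_N(x):=e^{\mathrm iN\xi\cdot x}$. As $N\to\infty$,*

$$\int_\Omega E_{-N}Z\cdot\Gamma_a(E_NY)\longrightarrow\int_\Omega\frac{(\xi\cdot Z)(\xi\cdot Y)}{\xi\cdot a\xi}.$$

*Proof.* Write $Y=c\,a\xi+W$ with $c=(\xi\cdot Y)/(\xi\cdot a\xi)$ and $\xi\cdot W=0$. We show that $\Gamma_a(E_NY)-E_Nc\,\xi\to0$ in $L^2$. Since $\Gamma_a$ is bounded, we may assume that $c$ and $W$ are smooth and compactly supported, still with $\xi\cdot W=0$.

The function $y=cE_N/(\mathrm iN)$ satisfies $\nabla y=E_Nc\,\xi+O(1/N)$ and $\Gamma_a(a\nabla y)=\nabla y$. This handles the first term. For the second, $\nabla\cdot(E_NW)=E_N\nabla\cdot W$ tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. □

Let $\chi\in L^\infty(\Omega)$. By Lemma 15 and dominated convergence in $t$, the form (5) at $(\chi E_{-N},E_N)$ converges to $\int_\Omega\chi\,\mathfrak m_A(x,\xi)\,dx$, where

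$$\mathfrak m_A(x,\xi):=\int_0^1\Big(\frac{2(\xi\cdot A'U_t)^2}{\xi\cdot A\xi}-U_t\cdot A''U_t\Big)w\,dt.\tag{14}$$

**Proof of Theorem 5.** Suppose that equality holds for all profiles with values in $(1,1+\varepsilon)^d$ and all disjoint dyadic cubes. By Lemma 13, it holds for all profiles, and hence for all attainable laws. We show that the game is trivial.

Let $U_t=\nabla u[\Lambda_1(\cdot,t)]$. The map $t\mapsto U_t\in L^2$ is smooth, so we may choose versions for which $t\mapsto U_t(x)$ is continuous for almost every $x$. Fix $j\in\{2,\dots,d\}$.

*Step 1: A pointwise identity.* We claim that for almost every $x$, there is a quadratic form $\mathsf Q_x$ with

$$\int_0^1\frac{(\xi\cdot PU_t)(\xi\cdot\Lambda_1'U_t)}{\xi\cdot\Lambda_1\xi}\,w\,dt=\frac{\mathsf Q_x(\xi)}{\xi\cdot\xi}\qquad\text{for all }\xi\in\mathbb R^d\setminus\{0\}.\tag{15}$$

Here $P:=\Lambda_1'$ if $k=2$, and $P:=\partial_\theta A^\theta|_{\theta=0}$ if $k=1$. We use that (4) and (5) are continuous under bounded almost-everywhere convergence of their arguments.

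For $k=2$, let $\mathcal B$ be the difference of the forms (5) for $\Lambda_1$ and $h$. It vanishes on disjoint dyadic cubes. So $\mathcal B(\zeta,\eta)=\mathcal B(\zeta\eta,1)$ for dyadic step functions, and by continuity for all bounded functions. In particular, $\mathcal B(\chi E_{-N},E_N)=\mathcal B(\chi,1)$.

Since $\chi$ is arbitrary, $\mathfrak m_{\Lambda_1}-\mathfrak m_h$ does not depend on $\xi$, for almost every $x$. This holds first on a countable dense set of frequencies and then by continuity. As $h$ is scalar, $\mathfrak m_h$ is a quadratic form divided by $\xi\cdot\xi$. This proves (15), and only constant profiles were used.

For $k=1$, the form (4) of $A^\theta$ does not depend on $\theta$, for every bounded $\eta$. Take $\theta=s\zeta$ with bounded $\zeta\ge0$, and differentiate at $s=0$. By (2),

$$\int_0^1\!\!\int_\Omega\Big(2\zeta PU_t\cdot\Gamma_{\Lambda_1(\cdot,t)}(\eta\Lambda_1'U_t)-\zeta\eta\,U_t\cdot P'U_t\Big)dx\,w\,dt=0.$$

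By bilinearity, this holds for all bounded complex $\zeta,\eta$. Take $(\zeta,\eta)=(\chi E_{-N},E_N)$ and apply Lemma 15. The left side of (15) is then independent of $\xi$ for almost every $x$, which proves (15) in this case too.

*Step 2: Complex frequencies.* Fix such an $x$ with $a_0(x)\ne a_1(x)$. Then $M'$ and $H'$ are nonzero, and $M>H$ for $0<t<1$. For $k=1$, (13) gives $P_{11}=H(M-H)/M$ and $P_{jj}=H-M$. In both cases, $P$ is real and diagonal, with $P_{11}\ne0$ and $P_{jj}\ne0$ at $t=1/2$.

Inserting $\xi=e_1+ze_j$ into (15) gives, for real $z$,

$$\int_0^1\frac{\mathsf N_t(z)}{\rho(t)+z^2}\,dt=\frac{\mathsf Q_x(e_1+ze_j)}{1+z^2},\tag{16}$$

where

$$\mathsf N_t(z):=\frac wM\big(P_{11}U_{t,1}+zP_{jj}U_{t,j}\big)\big(H'U_{t,1}+zM'U_{t,j}\big),$$

$$\rho(t):=\frac HM=\Big(1+t(1-t)\frac{(a_1-a_0)^2}{a_0a_1}\Big)^{-1}.$$

The function $\rho$ has its unique minimum $\rho_*<1$ at $t=1/2$, and $\rho(t)-\rho_*\le C(t-1/2)^2$. Both sides of (16) are holomorphic for $|z|<\sqrt{\rho_*}$, so they agree there.

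Let $z=\mathrm iy$ with $y\uparrow\sqrt{\rho_*}$. The right side stays bounded. The positive measures $dt/(\rho(t)-y^2)$ have total mass tending to infinity, while their mass outside any neighbourhood of $1/2$ stays bounded. Dividing (16) by the total mass gives $\mathsf N_{1/2}(\mathrm i\sqrt{\rho_*})=0$.

Since $w(1/2)\ne0$, one of the two linear factors vanishes. Its real and imaginary parts give $U_{1/2,1}(x)=U_{1/2,j}(x)=0$.

*Step 3: The game is trivial.* As $j$ was arbitrary, $U_{1/2}=0$ almost everywhere on $\{a_0\ne a_1\}$. Elsewhere, $\Lambda_1=a_0=a_1$. Thus $a_SU_{1/2}=\Lambda_1(\cdot,1/2)U_{1/2}$ for every $S$. By uniqueness, $u[a_S]=u[\Lambda_1(\cdot,1/2)]$ for every $S$, so $v\equiv0$. □

**Proof of Corollary 6.** Apply Theorem 5 with $k=1$ and $w=1$. We obtain a cube and two sequences of grids with different limits on it.

Let $\pi$ be any fixed partition into boxes. Taking the common refinement of either sequence with $\pi$ changes only cells of total volume $o(1)$. By (9), it does not change the mixing law. Start from a partition into boxes in which the cube is a cell, and refine it alternately by sufficiently fine grids of the two sequences. The Shapley values of the cube then have both limits as accumulation points. □

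### A.5 Proofs of Theorem 7 (high contrast) and Remark 8

**Lemma 16** (Dilute cubes). *For $\beta\ge1$, $\mathsf h(1,\beta,t)\le1+Ct+3^d\beta t^2$, where $C$ depends only on $d$.*

*Proof.* Consider a box of $L^d$ unit cells and a unit vector $e$. Call a cell with permeability $\beta$ *isolated* if it touches neither another such cell nor the boundary. For an isolated cell with centre $x_i$, let $\zeta_i$ be a cutoff equal to one on the cell and zero outside its $1/3$-neighbourhood. These neighbourhoods are disjoint and meet no other cell with permeability $\beta$.

Test $\mu$ with $\varphi=-\sum_i\zeta_i(x)\,e\cdot(x-x_i)$. The energy density is zero on isolated cells and at most $C$ on the rest of their neighbourhoods. It is $\beta$ on the other cells with permeability $\beta$, and one elsewhere. So $e\cdot\mathbb E\mu\,e\le1+Ct+\beta(3^dt^2+2d/L)$. Let $L\to\infty$. □

**Proof of Theorem 7.** We may assume $\varepsilon<1$. Let $\gamma=\varepsilon/3$, $U_0=\nabla u[1]$ and $J_0=J(1)=\int_\Omega|U_0|^2>0$. Recall that

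$$J(a)=\max_{\varphi\in H_0^1}\int_\Omega\big(2f\varphi-\nabla\varphi\cdot a\nabla\varphi\big),$$

so $J$ is nonincreasing in $a$.

Cut $\Omega$ into $m^d$ equal cubes and remove a slightly smaller concentric closed cube from each. The remainder $R$ is connected, because $d\ge2$, and it contains a layer along $\partial\Omega$. As $K\to\infty$, $J(1+(K-1)1_R)$ decreases to the above maximum for $a=1$, restricted to functions with $\nabla\varphi=0$ on $R$. Such functions vanish on $R$. By Poincaré's inequality on the removed cubes, the limit is at most $Cm^{-2}\|f\|_2^2$. We can thus choose $m$, then the thickness of $R$, and then $K\ge1$ such that

$$|R|\le\gamma,\qquad\int_R|U_0|^2\le\gamma J_0,\qquad J\big(1+(K-1)1_R\big)\le\gamma J_0.$$

The law $h$ is constant in $x$, so its pressure gradient is $U_0/h(t)$. By (4), the share of $R$ under $h$ is $\int_R|U_0|^2/J_0\le\gamma$, for every $\beta>1$.

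Now let $A$ equal $A^\theta$ on $R$, with $j=2$ and $\theta=1-1/(2K)$, and equal $h$ elsewhere. This law is nondecreasing in $t$, by (13) and by monotone coupling for $h$. Put $t_0=\beta^{-2/3}$. For large $\beta$, we have $M(t_0)\ge\beta^{1/3}\ge2K^2$, so (13) gives $A(\cdot,t_0)\ge K$ on $R$. By Lemma 16, also $h(t_0)\le1+\gamma$ for large $\beta$.

Since $A\ge1$, its gradients satisfy $\int_\Omega|U_t|^2\le J(A(\cdot,t))\le J_0$. By (4) and (2),

$$\begin{aligned}-\big\langle f,\mathcal I_1^1[A](R)\big\rangle&\ge\int_0^{t_0}\!\!\int_RU_t\cdot A'U_t\\&=J_0-J(A(\cdot,t_0))-\int_0^{t_0}h'\int_{\Omega\setminus R}|U_t|^2\ \ge\ (1-2\gamma)J_0.\end{aligned}$$

As $-\langle f,v(\Omega)\rangle=(1-1/\beta)J_0$, the share of $R$ under $A$ is at least $1-2\gamma$. By Lemma 14, $A$ is attainable, so some $A_r$ gives a share of at least $1-3\gamma$. □

**Proof of Remark 8.** Replace $a_1$ by $a_0e^{zy}$. By (7), Lemma 10 and Cauchy's estimate, both attributions are holomorphic in $z$ and bounded for $|z|\,\|y\|_\infty\le c$, uniformly in the mesh. Expand the game as

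$$z\,\mathsf L(1_Sy)+z^2\,\mathsf B(1_Sy,1_Sy)+O(z^3),$$

with $\mathsf L$ linear and $\mathsf B$ symmetric bilinear. The Shapley value splits each pair term equally, so a union of cells $S$ receives $z\mathsf L(1_Sy)+z^2\mathsf B(1_Sy,y)+O(z^3)$. Integrated gradients has the same two coefficients. The Schwarz lemma gives the claim when $\|y\|_\infty<c$. Otherwise it follows from the boundedness of both attributions. □

### A.6 Proof of Theorem 9 (pair interactions)

Throughout, $\pi_N$ is the uniform grid, $x_i$ is the centre of $B_i$, and $\hat\xi=\xi/|\xi|$.

**Lemma 17** (Intermediate scales). *Let $p(x,y)\in[0,1]$ be a step function in $x$ on a fixed partition, and continuous and $2\pi$-periodic in $y$. Let $\xi\ne0$, $\delta\to0$ and $N\delta\to\infty$. The random coefficient with probabilities $p(x,\xi\cdot x/\delta)$ converges in probability to*

$$B:=\langle h\rangle I-\big(\langle h\rangle-\langle1/h\rangle^{-1}\big)\,\hat\xi\otimes\hat\xi,$$

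*where $h$ stands for $h(x,p(x,y))$ and the brackets average over $y$.*

*Proof.* By (9), we may assume that $a_0,a_1$ are step functions. By Step 1 of Section A.3, it suffices to identify deterministic subsequential limits on a box where $a_0$, $a_1$ and $p$ do not depend on $x$.

Tile this box by cubes of side $L\delta$. Take any sequence of tiles and rescale them to $(0,L)^d$. The rescaled cells have side $1/(N\delta)\to0$. Along a subsequence, the probabilities converge uniformly to $p(\xi\cdot x+y_0)$ for some phase $y_0$. By (11), (12) and Step 4 of Section A.3, the rescaled coefficient converges in probability to $h(p(\xi\cdot x+y_0))$.

By (H3) and (H4), the energies of this last field on $(0,L)^d$ tend to $B$ and $B^{-1}$ as $L\to\infty$, uniformly in $y_0$. Lemma 12 applies. □

**Lower bound in (i).** By nondegeneracy, there is a cube $Q$ such that $G_Q:=\int_QG$ is not a multiple of $I$. Apply Lemma 17 to $p=t+\varsigma\cos y$ and to $p=t+\varsigma\sin y$, where $\varsigma=s_11_Q+s_2$. In both cases,

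$$B=hI+\varsigma^2\Big(\frac{h''}4I-\frac{h'^2}{2h}\,\hat\xi\otimes\hat\xi\Big)+O(|s|^3)\quad\text{in }L^\infty,$$

with $h$ and its derivatives evaluated at $(x,t)$. By (2),

$$\partial_{s_1}\partial_{s_2}J(B)\big|_{s=0}=\int_Q\Big(\frac{h'^2}h(\hat\xi\cdot U_t)^2-\frac{h''}2|U_t|^2\Big).$$

Let $\chi_i$ be the average of $1_Q$ over $B_i$. The waves vary by $o(1)$ within a cell. Adding the two cases, Lemma 11 gives

$$\sum_{i,j}\Phi_{ij}\chi_i\cos\frac{\xi\cdot(x_i-x_j)}\delta\longrightarrow\mathfrak m(\xi):=2\,\hat\xi\cdot G_Q\hat\xi-c_Q,\tag{17}$$

where $c_Q$ does not depend on $\xi$. The left side is bounded uniformly in $\xi$, $N$ and $\delta$.

The function $\mathfrak m$ is bounded and nonconstant, so it is not a polynomial. Its Fourier transform is therefore not supported at the origin. As $\mathfrak m$ is even and 0-homogeneous, there is a smooth even real function $\psi$, supported in $\{1/2<|x|<1\}$, with

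$$\psi(x)=\int\tilde\psi(\xi)\cos(\xi\cdot x)\,d\xi,\qquad\int\tilde\psi\,\mathfrak m=2,$$

where $\tilde\psi$ is a Schwartz function.

Put $\Psi^\delta_{ij}:=\chi_i\,\psi((x_i-x_j)/\delta)$, and write $\langle\Phi,\Psi\rangle=\sum_{i,j}\Phi_{ij}\Psi_{ij}$. By (17) and dominated convergence, $\langle\Phi,\Psi^\delta\rangle\to2$ along every sequence with $\delta\to0$ and $N\delta\to\infty$. Hence there are $L$ and $\delta_0$ with

$$\langle\Phi,\Psi^\delta\rangle\ge1\qquad\text{whenever }L/N\le\delta\le\delta_0.\tag{18}$$

For dyadic $\delta$, the matrices $\Psi^\delta$ have disjoint supports and bounded entries. Summing (18) gives $\sum_{i,j}|\Phi_{ij}|\ge c\log n$.

The upper bound uses the iterated Caccioppoli argument of Bebendorf & Hackbusch (2003).

**Lemma 18** (Separated regions). *Let $a\in\mathcal M$ be scalar, let $Q\subseteq\Omega$ be a cube, and let $3Q$ be the concentric cube with three times its side. Then $\|1_Q\Gamma_a1_{\Omega\setminus3Q}\|_{\mathrm{HS}}\le C$.*

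*Proof.* Let $Y$ vanish on $3Q$, and let $\nabla y=\Gamma_aY$. Extend $y$ oddly and $a$ evenly across the faces of $\Omega$. Reflection does not decrease any coordinate distance to the centre of $Q$. So $y$ is $a$-harmonic in $3Q$, and $\|\nabla y\|_{L^2(3Q)}\le C\|Y\|_2$.

Choose $d+1$ equally spaced concentric cubes from $Q$ to $3Q$. For consecutive cubes $Q'\subset Q''$, consider the restriction from $Q''$ to $Q'$ of gradients of $a$-harmonic functions. Cut $Q''$ into $m^d$ equal cubes. On a subspace of codimension at most $m^d$, the function has the same mean $c$ on all of them. There, the inequalities of Caccioppoli and Poincaré give

$$\|\nabla y\|_{L^2(Q')}\le\frac C{\operatorname{diam}Q}\|y-c\|_{L^2(Q'')}\le\frac Cm\|\nabla y\|_{L^2(Q'')}.$$

Thus the $l$-th singular value of the restriction is $O(l^{-1/d})$. The composition of the $d$ restrictions has singular values $O(1/l)$, which are square-summable. □

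**Upper bound in (i).** Fix a coalition of cells, with coefficient $a$ and gradient $U=\nabla u[a]$. Put

$$\upsilon_i:=\|U\|_{L^2(B_i)},\qquad\gamma_{ij}:=\|1_{B_i}\Gamma_a1_{B_j}\|=\gamma_{ji}\le1/\lambda_-.$$

Let $c_i$ be the change of the coefficient when cell $i$ is flipped. The equation $Y=c_i(W-\Gamma_aY)$ has the unique solution $Y=T_iW$, where $T_i:=c_i-c_i\Gamma_{a+c_i}c_i$ is a bounded operator on $L^2(B_i)$.

For a perturbation $c$, the field $Y=c\nabla u[a+c]$ satisfies

$$\nabla u[a+c]=U-\Gamma_aY,\qquad J(a+c)-J(a)=-\int_\Omega U\cdot Y.$$

For $c=c_i$, this gives $Y=T_iU$. For $c=c_i+c_j$, it gives $Y=Y_i+Y_j$ with $Y_i=T_i(U-\Gamma_aY_j)$ and $Y_j=T_j(U-\Gamma_aY_i)$. Up to sign, the discrete derivative of $J$ in the cells $i,j$ is therefore

$$\Delta_{ij}J=\int_\Omega U\cdot\big(T_i\Gamma_aY_j+T_j\Gamma_aY_i\big).$$

The energy estimate gives $\|Y_i\|_2+\|Y_j\|_2\le C(\upsilon_i+\upsilon_j)$. The equation for $Y_j$ improves this to $\|Y_j\|_2\le C(\upsilon_j+\gamma_{ij}\upsilon_i)$, and likewise for $Y_i$. Hence

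$$|\Delta_{ij}J|\le C\gamma_{ij}\upsilon_i\upsilon_j+C\gamma_{ij}^2(\upsilon_i^2+\upsilon_j^2).\tag{19}$$

Lemma 18 with $Q=B_i$ gives $\sum_j\gamma_{ij}^2\le C$, so the second term has a bounded sum.

For the first term, group the pairs by their distance in the maximum norm, measured in cells. Distances below four contribute at most $C\|U\|_2^2$. For distances in $[2^m,2^{m+1})$ with $m\ge2$, cover $\Omega$ with bounded overlap by cubes $Q\subseteq\Omega$ of $2^{m-2}$ cells per side. If $B_i\subseteq Q$, then $B_j\subseteq17Q\setminus3Q$. By Lemma 18 and Cauchy–Schwarz, these pairs contribute at most

$$C\sum_Q\|U\|_{L^2(Q)}\|U\|_{L^2(17Q\cap\Omega)}\le C\|U\|_2^2.$$

There are $O(\log n)$ values of $m$. The bound holds for every coalition, so it holds after averaging over coalitions and integrating against $w$.

**Proof of (ii).** Let $\Psi=\Psi^{L/N}$ and $\epsilon=\|\Phi-\hat\Phi\|_\square$. We may assume $\epsilon\le1$. For a real matrix $E$, put $\|E\|_*:=\max|\eta^\top E\zeta|$ over vectors with entries in $[-1,1]$. Lemma 11, the Fourier representation of $\psi$, and the support of $\psi$ give, respectively,

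$$\|\Phi\|_*\le C,\qquad|\langle E,\Psi\rangle|\le C\|E\|_*,\qquad\|\Psi\|_{\mathrm{HS}}\le C\sqrt n.$$

Since $\Psi$ has zero diagonal, averaging (18) over uniformly random sets of cells yields a set $S$ with $\langle\Phi^{(1)},\Psi\rangle\ge1/4$. The superscript denotes restriction to $S\times S^c$. Splitting test vectors by sign gives $\|\Phi^{(1)}-\hat\Phi^{(1)}\|_*\le4\epsilon$, so $\|\hat\Phi^{(1)}\|_*\le C$.

Grothendieck's theorem (see Pisier, 2012) states that every real matrix $E$ factors as $E_{ij}=\sqrt{\alpha_i}\,W_{ij}\sqrt{\beta_j}$, with probability vectors $\alpha,\beta$ and $\|W\|_{\mathrm{op}}\le2\|E\|_*$. Apply it to $\hat\Phi^{(1)}$. Setting the rows and columns of $W$ with zero weight to zero ensures $\operatorname{rank}W\le\operatorname{rank}\hat\Phi$.

Delete the rows with $\alpha_i>K/n$ and the columns with $\beta_j>K/n$, and denote the remaining restrictions by the superscript $(2)$. At most $2n/K$ cells are involved. The matrix $\Psi$ only connects cells within distance $L/N$, and (19) gives $|\Delta_{ij}J|\le C(\upsilon_i^2+\upsilon_j^2)$. By (8), the deletion changes $\langle\Phi^{(1)},\Psi\rangle$ by at most $CK^{-2\sigma}$. Fix $K$, independent of $n$, so that this is at most $1/8$. Then

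$$\frac18\le\langle\Phi^{(2)},\Psi\rangle\le C\epsilon+\|\hat\Phi^{(2)}\|_{\mathrm{HS}}\|\Psi\|_{\mathrm{HS}}\le C\epsilon+C\,\frac Kn\sqrt{\operatorname{rank}\hat\Phi}\,\sqrt n,$$

which proves (ii).

**Proof of (iii).** Suppose that $\iota$ exists. The difference between the form (5) for $h$ and $\int_{\Omega^2}\zeta(x)\eta(y)\iota(x,y)$ vanishes on disjoint dyadic cubes. As in Step 1 of Section A.4, its value at $(1_QE_{-N},E_N)$ does not depend on $N$ or $\xi$. By (14) and the Riemann–Lebesgue lemma, it converges to $2\,\hat\xi\cdot G_Q\hat\xi-c_Q$. This contradicts the choice of $Q$.

**The sufficient conditions.** For $\alpha\ne\beta$, the function $\mathsf h(\alpha,\beta,\cdot)$ is analytic and nonconstant, so its derivative has finitely many zeros in $[0,1]$.

In case (a), homogeneity gives $h=a_0\,\mathsf h(1,a_1/a_0,t)$. Every $U_t$ is then a positive multiple of $U_0$. So $G$ has rank one on $\{U_0\ne0\}$, which has positive measure.

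In case (b), choose $x_0$ in the relative interior of a face with $a_1(x_0)\ne a_0$. The coefficients $h(\cdot,t)$ are uniformly Hölder continuous. Boundary Schauder estimates (Gilbarg & Trudinger, 2001, Section 8.11) bound the Hölder norm of $U_t$ near $x_0$, uniformly in $t$. Together with the continuity of $t\mapsto U_t$ in $L^2$, this makes $U_t(x)$ jointly continuous there. By Vitali's theorem, $h'$ is jointly continuous too. So $G$ is continuous near $x_0$, up to the boundary.

At $x_0$, every $U_t$ is normal to the face. Hopf's lemma, applied to the positive superharmonic function $u[a_0]$, gives $U_0(x_0)\ne0$. Hence $G(x_0)$ has rank one, and $G$ is not a multiple of $I$ near $x_0$. □
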